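# Nonexistence and rigidity of penalized Fischer-Burmeister type functions beyond simplicial cones

Claude

*Autonomous unpublished manuscript*

**Abstract** On the nonnegative orthant, the penalized Fischer-Burmeister function has nonsingular Newton matrices at every point for every $P$-matrix problem, and its merit function has bounded level sets for every strictly feasible monotone problem. We prove that a proper cone admits a locally Lipschitz complementarity function with both properties if and only if it is simplicial. Here $P$-matrices are replaced by the matrices, not necessarily monotone, whose linear complementarity problems have a single-valued Lipschitz solution map. Newton matrices come from the B-subdifferential, and for the identity matrix also from the Clarke Jacobian. In particular, no such function exists on a second-order cone of dimension at least three. On irreducible symmetric cones of rank at least two we also prove a rigidity theorem: if a continuous complementarity function turns each of these linear problems into a one-to-one mapping, then its fibers over a neighborhood of zero are translates of the sets that define the central path. Consequently, a locally Lipschitz function of this kind with the level set property cannot give local error bounds with an exponent above $1/2$ for all projection problems. We construct one that attains $1/2$.

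**Keywords** Second-order cone complementarity problem · Penalized Fischer-Burmeister function · Strong regularity · Bounded level sets · Central path · Error bound

## 1 Introduction

Let $\mathcal K\subset\mathbb R^n$ be a proper cone, that is, a closed convex pointed cone with nonempty interior, and let $\mathcal K^*$ be its dual. For a continuous $F:\mathbb R^n\to\mathbb R^n$, the conic complementarity problem asks for an $x$ with

$$x\in\mathcal K,\qquad F(x)\in\mathcal K^*,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

The choice $\mathcal K=\mathbb R^n_+$ gives the nonlinear complementarity problem (NCP). So does, after a change of variables, any *simplicial* cone $S\mathbb R^n_+$ with $S$ invertible. The second-order cone (SOC) $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid x_1\ge\|x_2\|\}$ is not simplicial for $n\ge3$. Neither is a semidefinite cone of order at least two, nor a product with one of these cones as a factor.

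A *complementarity function* is a continuous $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ whose zero set is

$$\Gamma_0:=\{(x,y)\in\mathcal K\times\mathcal K^*\mid\langle x,y\rangle=0\}.$$

It converts (1) into the equation $\phi(x,F(x))=0$, with merit function $\frac12\|\phi(x,F(x))\|^2$. For the NCP, Chen, Chen and Kanzow [3] introduced the penalized Fischer-Burmeister (FB) function, which acts componentwise by

$$\phi_\rho(x,y):=\rho\big(x+y-(x^2+y^2)^{1/2}\big)+(1-\rho)\,x_+y_+,\qquad 0<\rho<1. \tag{2}$$

To state its properties for a general cone, let $\mathbf P(\mathcal K)$ be the set of matrices $M$ such that (1) with $F(x)=Mx+q$ has exactly one solution for each $q$, and this solution is Lipschitz continuous in $q$. By homogeneity, this is Robinson's strong regularity [17] of the zero solution for $q=0$. The set $\mathbf P(\mathbb R^n_+)$ consists of the $P$-matrices [6]; see [9] for related classes on symmetric cones. We consider the following properties of $\phi$.

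- **(N)** *Nonsingularity.* $\phi$ is locally Lipschitz, and at every $(x,y)$ the matrix $A+BM$ is nonsingular for all $[A\ B]\in\partial_B\phi(x,y)$ and $M\in\mathbf P(\mathcal K)$. For $M=I$, it is also nonsingular for all $[A\ B]\in\partial\phi(x,y)$.
- **(U)** *Uniqueness.* The mapping $x\mapsto\phi(x,Mx+q)$ is one-to-one for all $M\in\mathbf P(\mathcal K)$ and all $q$.
- **(L)** *Bounded level sets.* If $F$ is monotone and $F(\bar x)\in\operatorname{int}\mathcal K^*$ for some $\bar x\in\operatorname{int}\mathcal K$, then all sets $\{x\mid\|\phi(x,F(x))\|\le\gamma\}$ are bounded.
- **(E$_\theta$)** *Error bound.* For each projection problem $F(x)=x+q$, with solution $x^*$, there is a $C$ such that $\|x-x^*\|\le C\|\phi(x,x+q)\|^\theta$ for all $x$ near $x^*$.

On the orthant, $\phi_\rho$ has all four with $\theta=1$. The penalty term supplies (L) without destroying the others.

Several authors have carried the penalty term over to other cones. Chen, Sun and Sun [4] added it to the natural residual, and Kum and Lim [11] studied (2) on symmetric cones. Our starting point is the work of Pan, Chen, Kum and Lim [15] on (2) over SOCs. They established strong semismoothness and bounded level sets. They obtained nonsingularity only at solutions and under semidefiniteness assumptions, and they found that the merit function is not continuously differentiable. Nonsingularity under strong regularity is known for KKT systems at local minimizers [2, 21], and strong regularity of general conic problems has recently been characterized in [13]. These results leave open whether some better formula recovers, on an SOC, the combination of properties for which (2) was designed.

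We show that none does, and we determine how much must be given up.

1. A proper cone admits a complementarity function with (N) and (L) if and only if it is simplicial. The same holds for locally Lipschitz functions with (U), (L) and (E$_1$) (Theorem 4.1). No algebraic form, symmetry or block structure is imposed on $\phi$.
2. On an irreducible symmetric cone of rank at least two, property (U) alone forces each fiber $\phi^{-1}(c)$ with $c$ near zero to be a translate of $\{(x,y)\in\mathcal K\times\mathcal K\mid x\circ y=\mu e\}$ for some $\mu\ge0$ (Theorem 5.1). In one dimension, by contrast, arbitrary decreasing curves are allowed.
3. On the same cones, the largest $\theta$ for which a locally Lipschitz complementarity function can have (U), (L) and (E$_\theta$) is $1/2$ (Theorem 6.1).

Properties (N) and (U) concern all points and include nonmonotone matrices, as they do for the NCP. Our theorems make no claim about functions required to behave well only for monotone problems or only at solutions.

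The second result uses the linearity of order automorphisms of cones [1, 12, 20]. It is related to the description of order isomorphisms between operator domains by Mori and Šemrl [14], to Walsh's theorem on order-reversing bijections of cones [22], and to the classification of self-scaled barriers [10]. Those works start from a bijection or a barrier. A fiber of $\phi$ need not be the graph of a mapping, and its order properties have to be derived from (U).

In what follows, $\partial_B\phi$ is the set of limits of Jacobians of $\phi$, and $\partial\phi$ is its convex hull [5]. The projection onto $\mathcal K$ is $\Pi$. We write $x\preceq x'$ if $x'-x\in\mathcal K$, and $x\prec x'$ if $x'-x\in\operatorname{int}\mathcal K$. For the second components of pairs $(x,y)$, these symbols refer to $\mathcal K^*$. We put $]x,x'[\;:=\{\xi\mid x\prec\xi\prec x'\}$. A *secant* of a set is a difference of two of its points. Positive definite matrices need not be symmetric.

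## 2 Preliminaries

We first collect facts on monotone operators, then settle the simplicial case, and finally recall what we need about symmetric cones.

For $\Gamma\subset\mathbb R^n\times\mathbb R^n$, put

$$Y(x):=\{y\mid(x,y)\in\Gamma\},\qquad X(y):=\{x\mid(x,y)\in\Gamma\},$$

and let $D$ and $R$ be the interiors of $\operatorname{dom}Y$ and $\operatorname{dom}X$. The following facts are in [19, Chap. 12]. If $-Y$ is monotone, it is maximal exactly when $(x,y)\mapsto tx-y$ maps $\Gamma$ onto $\mathbb R^n$ for some, and then every, $t>0$. In that case:

- $\Gamma$ is closed, the values of $Y$ are convex, and $\operatorname{cl}\operatorname{dom}Y$ is convex with interior $D$;
- $Y$ is locally bounded at a point of $\operatorname{cl}\operatorname{dom}Y$ exactly when that point is in $D$;
- $Y(x)$ is unbounded for $x\in\operatorname{dom}Y\setminus D$.

These facts and the next lemma hold equally for $X$ and $R$.

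**Lemma 2.1** *Let $-Y$ be maximal monotone.*

(a) *An open convex set that meets $\operatorname{cl}\operatorname{dom}Y$, and on which $Y$ is bounded, lies in $D$.*

(b) *Let $W\subset D$ be open, and let $Y(W)$ lie in a translate of a subspace $V$. Then $Y(x)=Y(x')$ whenever $x,x'\in W$ and $x-x'\in V^\perp$.*

*Proof* (a) The set has the same intersection with $D$ as with $\operatorname{cl}\operatorname{dom}Y$. This intersection is nonempty, relatively open and relatively closed.

(b) Let $y\in Y(x)$ and $h\in\mathbb R^n$. For small $t>0$, take $y_t\in Y(x'+th)$. Since $y_t-y\in V$, monotonicity gives $\langle y_t-y,h\rangle\le0$. A cluster point $y'\in Y(x')$ then satisfies $\langle y'-y,h\rangle\le0$. As $h$ is arbitrary, $y$ cannot be strictly separated from $Y(x')$, so $y\in Y(x')$. Now exchange $x$ and $x'$. □

The next lemma is the usual argument for bounded level sets; compare [3, 15].

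**Lemma 2.2** *Suppose that for each $\gamma$ there are $a,b,C$ such that $\|\phi(x,y)\|\le\gamma$ implies $x\succeq a$, $y\succeq b$ and $\langle x,y\rangle\le C$. Then $\phi$ has* (L).

*Proof* On a level set, monotonicity gives

$$\langle x,F(\bar x)\rangle\le\langle x,F(x)\rangle+\langle\bar x,F(\bar x)-F(x)\rangle\le C+\langle\bar x,F(\bar x)-b\rangle.$$

Since $F(\bar x)\succ0$ and $x\succeq a$, this bounds $x$. □

We shall often use the mapping

$$H(x,y):=(x-y,\phi(x,y)). \tag{3}$$

Under (N), all elements of $\partial H$ are nonsingular. By Clarke's inverse function theorem [5, Theorem 7.1.1], $H$ is then locally invertible with a Lipschitz inverse. In particular, (N) implies (E$_1$).

**Proposition 2.1** (a) *On every proper cone, the natural residual $x-\Pi(x-y)$ has* (N), (U) *and* (E$_1$).

(b) *On $\mathcal K=S\mathbb R^n_+$, the function $\phi_\rho(S^{-1}x,S^Ty)$ has* (N), (U), (L) *and* (E$_1$).

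*Proof* (a) The fibers are translates of $\Gamma_0$, which gives (U). The generalized Jacobians have the form $[I-P\ \ P]$, so $A+B=I$. For $M\in\mathbf P(\mathcal K)$, the normal map $z\mapsto z+(M-I)\Pi(z)$ has a Lipschitz inverse. Hence $\det(I+P(M-I))=\det(I+(M-I)P)\ne0$ for $P\in\partial_B\Pi(z)$.

(b) We have $M\in\mathbf P(\mathcal K)$ exactly when $N:=S^TMS$ is a $P$-matrix. Every $[A\ B]\in\partial\phi_\rho$ has nonnegative diagonal blocks with $A+B$ nonsingular. Thus $(A+BN)u=0$ implies $u_i(Nu)_i\le0$ for all $i$, and so $u=0$. This gives (N). The same sign argument gives (U), since the scalar function (2) strictly increases when both arguments do.

Finally, the scalar function is at most $\rho\min\{x,y\}$ when this minimum is negative, and at least $(1-\rho)xy$ otherwise. So Lemma 2.2 applies. □

A *symmetric cone* is the cone of squares of a Euclidean Jordan algebra, with product $\circ$ and identity $e$. For such cones we use the inner product $\operatorname{tr}(x\circ y)$, so that $\mathcal K^*=\mathcal K$. For $\mathcal K^n$ this is twice the usual inner product, which affects none of our properties. Let $Q_x$ be the quadratic representation, and let $\operatorname{Aut}(\mathcal K)$ be the group of linear automorphisms of $\mathcal K$. The facts (J1)–(J3) are standard [7].

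**(J1)** Every boundary point of $\mathcal K$ is orthogonal to some primitive idempotent. For a primitive idempotent $p$, we have $Q_p=\langle p,\cdot\rangle p$ and $\mathcal K\cap p^\perp\subset V_0(p):=\{x\mid p\circ x=0\}$.

**(J2)** For invertible $x$, we have $Q_x\in\operatorname{Aut}(\mathcal K)$, and inversion has derivative $-Q_{x^{-1}}$ at $x$. On $\operatorname{int}\mathcal K$, inversion reverses the order, $\operatorname{tr}x^{-1}$ is convex, and $(gx)^{-1}=g^{-T}x^{-1}$ for $g\in\operatorname{Aut}(\mathcal K)$. Whenever the inverses exist, Hua's identity gives

$$(x^{-1}+m)^{-1}=m^{-1}-Q_{m^{-1}}(x+m^{-1})^{-1}.$$

**(J3)** Let $\mathcal K$ be irreducible of rank at least two; this includes $\mathcal K^n$ for $n\ge3$. The primitive idempotents form a connected real analytic manifold of positive dimension that spans $\mathbb R^n$. For two orthogonal ones $p,p'$, there is an $h\ne0$ with $p\circ h=p'\circ h=h/2$.

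**(J4)** For $\mathcal K$ as in (J3), a bijection of $\operatorname{int}\mathcal K$ that preserves $\preceq$ in both directions is the restriction of an element of $\operatorname{Aut}(\mathcal K)$.

Fact (J4) goes back to Rothaus [20]. It follows from [12, Theorem 1.1], because every extreme ray of $\mathcal K$ lies in the span of the others.

For $a,b\in\mathbb R^n$ and $\mu\ge0$, define the *central set*

$$\Gamma(a,b,\mu):=\{(x,y)\mid x\succeq a,\ y\succeq b,\ (x-a)\circ(y-b)=\mu e\}.$$

Squaring and using the spectral decomposition, one obtains the familiar description (see [8] for SOCs)

$$(x,y)\in\Gamma(a,b,\mu)\iff x+y-a-b=\big((x-y-a+b)^2+4\mu e\big)^{1/2}. \tag{4}$$

For $\mu=0$ this set is $(a,b)+\Gamma_0$. For $\mu>0$ it is the graph of $y=b+\mu(x-a)^{-1}$ over $a+\operatorname{int}\mathcal K$.

## 3 Nonsingularity conditions and the cone order

In this section $\mathcal K$ is any proper cone. We show that our requirements make the fibers of $\phi$ reverse the cone order. Let $\mathcal C$ consist of the pairs $(u,v)$ that satisfy, for both signs,

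$$\langle u,v\rangle\le0,\qquad \pm u\succ0\ \Rightarrow\ \pm v\preceq0,\qquad \pm v\succ0\ \Rightarrow\ \pm u\preceq0. \tag{5}$$

The set $\mathcal C=-\mathcal C$ is closed and contains all pairs $(u,0)$ and $(0,v)$. It is invariant under separate positive scalings of $u$ and $v$. Put

$$\mathcal T_0:=\{M\mid (u,Mu)\notin\mathcal C\text{ for all }u\ne0\},$$

and let $\mathcal T$ be the path component of $I$ in $\mathcal T_0$. It contains all positive definite matrices.

**Lemma 3.1** (a) *All secants of $\Gamma_0$ lie in $\mathcal C$, and $\mathcal T_0\subset\mathbf P(\mathcal K)$.*

(b) *If $(u_0,v_0)\notin\mathcal C$, then $u_0\neq0$ and $Mu_0=v_0$ for some $M\in\mathcal T$.*

*Proof* (a) Let $(x,y),(x',y')\in\Gamma_0$. Then $\langle x-x',y-y'\rangle\le0$. If $x\succ x'$, then $x\succ0$, so $y=0\preceq y'$. The other implications are symmetric.

For $M\in\mathcal T_0$, compactness gives $\kappa>0$ with $\|Mu-v\|\ge\kappa\|u-v\|$ on $\mathcal C$. Since $z\mapsto(\Pi(z),\Pi(z)-z)$ parametrizes $\Gamma_0$, the normal map $f(z)=z+(M-I)\Pi(z)$ satisfies $\|f(z)-f(z')\|\ge\kappa\|z-z'\|$. Its image is closed, and it is open by invariance of domain. Hence $f$ is onto, and the solution map $q\mapsto\Pi(f^{-1}(-q))$ is single-valued and Lipschitz.

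(b) If $\langle u_0,v_0\rangle>0$, take the positive definite matrix

$$M=\|u_0\|^{-2}\big(\langle u_0,v_0\rangle I+v_0u_0^T-u_0v_0^T\big).$$

Now let $\langle u_0,v_0\rangle\le0$. Up to a change of sign, two cases remain.

*Case 1: $u_0\succ0$ and $v_0\not\preceq0$.* Choose $p\succ0$ with $\alpha:=\langle p,v_0\rangle>0$, scaled so that $p':=u_0-p\succ0$. Then $\langle p',v_0\rangle<0$, so $p$ and $p'$ are linearly independent. Let the closed balls of radius $r>0$ about $p$ and $p'$ lie in $\operatorname{int}\mathcal K$. Put

$$\gamma:=1-\langle p',v_0\rangle,\qquad\beta:=\frac{\gamma}{r^2}+\frac{\|v_0\|^2}{2\alpha}.$$

Write each vector as $u=sp+tp'+w$ with $w\perp p,p'$. For $\lambda\in[0,1]$, define $M_\lambda$ by

$$\langle\tilde u,M_\lambda u\rangle=\alpha\tilde ss+\tilde t\,(t-\lambda\gamma s)+\langle\tilde w,\beta w+sv_0\rangle.$$

Then $M_1u_0=v_0$, and

$$\langle u,M_\lambda u\rangle\ge\frac\alpha2s^2+t^2+\frac{\gamma}{r^2}\|w\|^2-\lambda\gamma st.$$

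In particular, $M_0$ is positive definite.

Suppose that $(u,M_\lambda u)\in\mathcal C$ with $u\ne0$. The last inequality forces $st>0$ and $\|w\|^2\le r^2st$. We may assume $s,t>0$. Then $\|w\|\le r(s+t)$, so $u\succ0$, and (5) gives $M_\lambda u\preceq0$. This contradicts $\langle p,M_\lambda u\rangle=\alpha s>0$. So the whole path lies in $\mathcal T_0$, and $M_1\in\mathcal T$.

*Case 2: $v_0\succ0$ and $u_0\not\preceq0$.* Case 1 for the cone $\mathcal K^*$ gives a path $N_\lambda$ such that $N_0$ is positive definite, $N_1v_0=u_0$, and $(N_\lambda v,v)\notin\mathcal C$ for $v\ne0$. Each $N_\lambda$ is invertible because $(0,v)\in\mathcal C$. Use the path $N_\lambda^{-1}$. □

**Definition 3.1** A set $\Gamma$ is a *sheet* if its secants lie in $\mathcal C$ and $(x,y)\mapsto x-y$ maps it onto $\mathbb R^n$. A complementarity function is *ordered* if the secants of each fiber $\Gamma_c:=\phi^{-1}(c)$ lie in $\mathcal C$.

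On $\mathcal C$ we have $\|u\|^2+\|v\|^2\le\|u-v\|^2$. So the points of a sheet depend nonexpansively on $z=x-y$, and $-Y$ is maximal monotone.

**Lemma 3.2** (a) *For a sheet, if $x\prec x'$ belong to $\operatorname{dom}Y$, then $]x,x'[\;\subset D$. The same holds for $X$ and $R$.*

(b) *Let $\phi$ be ordered. Its image $\Omega$ is open and connected, and $\Gamma_c$ is a sheet for each $c\in\Omega$. The point $(x_c(z),y_c(z))$ of $\Gamma_c$ with $x-y=z$ is continuous in $(z,c)$.*

*Proof* (a) By (5), $Y$ is bounded on the interval. Its midpoint lies in $\operatorname{cl}\operatorname{dom}Y$, so Lemma 2.1(a) applies.

(b) The mapping $H$ in (3) is continuous and one-to-one. It is therefore a homeomorphism onto an open connected set. For $c\in\Omega$, the set $\{x-y\mid(x,y)\in\Gamma_c\}$ is thus open. It is also closed, since $\Gamma_c$ is closed and its points depend nonexpansively on $x-y$. So it equals $\mathbb R^n$. □

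**Proposition 3.1** *A complementarity function is ordered if it has* (U), *or if it has both* (N) *and* (L).

*Proof* Assume (U). If two points $(x,y),(x',y')$ of a fiber had a difference outside $\mathcal C$, then $x\ne x'$. By Lemma 3.1, both points would lie on the graph of some $\xi\mapsto M\xi+q$ with $M\in\mathbf P(\mathcal K)$. This contradicts (U).

Now assume (N) and (L). The interiors of $\mathcal K$ and $\mathcal K^*$ meet, since otherwise separation would give a nonzero vector in $\mathcal K^*\cap(-\mathcal K)$. So (L) applies to $F(x)=x-z$. Hence $x\mapsto\phi(x,x-z)$ is a proper local homeomorphism of $\mathbb R^n$, and therefore a bijection. Thus $H$ is a locally bi-Lipschitz bijection. Write $H^{-1}(z,c)=(x_c(z),y_c(z))$.

By the theorems of Rademacher and Fubini, almost every $c$ has the following property: for almost every $z$, the mapping $x_c$ is differentiable at $z$, and $\phi$ has a derivative $[A\ B]$ at $H^{-1}(z,c)$. Fix such a $c$. At these points, the vectors $u=x_c'(z)h$ and $v=y_c'(z)h$ satisfy $Au+Bv=0$ and $u-v=h$. Lemma 3.1 and (N) give $(u,v)\in\mathcal C$. In particular, $x_c$ and $y_c$ are nonexpansive.

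Let $M_t$, $0\le t\le1$, be a path in $\mathcal T_0$ with $M_0=I$. Choose $\kappa>0$ with $\|M_tu-v\|\ge\kappa\|u-v\|$ on $\mathcal C$ for all $t$, and put $f_t:=M_tx_c-y_c$. Then $f_0$ is the identity, and $\|f_t'(z)h\|\ge\kappa\|h\|$ for almost every $z$.

If $f_t$ is a bi-Lipschitz bijection, this bound shows that its inverse has Lipschitz constant at most $1/\kappa$. By the contraction principle, $f_s=f_t+(M_s-M_t)x_c$ is then a bi-Lipschitz bijection whenever $\|M_s-M_t\|<\kappa$. After finitely many steps, we find that $f_1$ is one-to-one.

So no nonzero secant of $\Gamma_c$ lies on the graph of a matrix in $\mathcal T$. By Lemma 3.1(b), all secants of $\Gamma_c$ lie in $\mathcal C$. This extends to every $c$, because $H^{-1}$ is continuous and $\mathcal C$ is closed. □

## 4 Merit functions with bounded level sets

We now prove the first main result. Property (L) makes every fiber reach all of $\operatorname{int}\mathcal K^*$. On a nonsimplicial cone, this pushes the fibers away from the origin.

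**Lemma 4.1** *Let $\phi$ be ordered and have* (L). *For every $c\in\Omega$ and $q\in\operatorname{int}\mathcal K^*$, there is an $x$ with $(x,q)\in\Gamma_c$.*

*Proof* For $t>0$, each sheet contains exactly one point with $y=q+tx$. So $f_t(x):=\phi(x,q+tx)$ is a homeomorphism from $\mathbb R^n$ onto $\Omega$, with $f_t(0)=0$.

Join $0$ to $c$ by a path in $\Omega$, and let $\gamma$ bound the norm on this path. By (L) for $F\equiv q$, there is an $r>0$ with $\|\phi(x,q)\|>\gamma+1$ for $\|x\|=r$. For small $t$, we have $\|f_t\|>\gamma$ on this sphere. The preimage of the path cannot cross the sphere, so $\|f_t^{-1}(c)\|<r$. Take a cluster point as $t\downarrow0$. □

The next estimate is where the geometry of the cone enters. For the rest of this section, fix any $e\in\operatorname{int}\mathcal K$ and $d\in\operatorname{int}\mathcal K^*$.

**Lemma 4.2** *If $\mathcal K$ is not simplicial, there are $\eta,\Lambda>0$ with the following property. Let $\Gamma$ be a sheet, $(\bar x,\bar y)\in\Gamma$ and $\delta,r>0$. Suppose that*

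$$\emptyset\ne X(y)\subset\bar x-\delta e+\mathcal K\qquad\text{whenever }\|y-\bar y\|\le r.$$

*Then every $(\hat x,\hat y)\in\Gamma$ with $\hat x\succeq\bar x+\Lambda\delta e$ satisfies $\|\hat y-\bar y\|\ge\eta r$.*

*Proof* After translating and scaling the two variables, we may take $(\bar x,\bar y)=(0,0)$ and $\delta=r=1$. We first fix constants that do not depend on $\Gamma$.

The cone is the closed convex hull of its exposed rays [18, Corollary 18.7.1]. Since it is not simplicial, there are unit vectors $p_0,\dots,p_n$ on distinct exposed rays such that $p_1,\dots,p_n$ is a basis. Choose $f_i\in\mathcal K^*$ with $\mathcal K\cap f_i^\perp=\mathbb R_+p_i$. For a small $\sigma>0$, the vector $v:=f_0-\sigma d$ satisfies

$$v\notin\mathcal K^*,\qquad\langle v-\sigma d,p_i\rangle>0\quad(i=1,\dots,n).$$

For each unit vector $g\in\mathcal K^*$, there is an $i\ge1$ with $\langle g,p_i\rangle>0$, and then $f_i+g\succ0$. By compactness, there is one $s>0$ such that every such $g$ has an index $i\ge1$ with $s(f_i+g)\succ v$. Choose $\tau>0$ so that, for all these pairs $(g,i)$, the vectors

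$$y^0:=-\tau v,\qquad y^1:=\tau(-v+sf_i+\sigma d),\qquad y^2:=\tau(-v+sf_i+sg)$$

have norm at most one.

Take $x^0\in X(y^0)$. Since $y^0\not\preceq0$, (5) shows that $x^0\notin\operatorname{int}\mathcal K$. So there is a unit $g\in\mathcal K^*$ with $\langle g,x^0\rangle\le0$. Use this $g$ and its index $i$, and take $x^1\in X(y^1)$ and $x^2\in X(y^2)$.

From $y^1\succ y^0$ we get $x^1\preceq x^0$, hence $\langle g,x^1\rangle\le0$. From $y^2\succ0$ we get $-e\preceq x^2\preceq0$. The inequality $\langle x^1-x^2,y^1-y^2\rangle\le0$ now gives

$$\sigma\langle x^1,d\rangle\le\sigma\langle x^2,d\rangle+s\langle g,x^1\rangle-s\langle g,x^2\rangle\le s\|e\|.$$

Together with $x^1\succeq-e$, this confines $x^1$ to a fixed compact set. So $x^1\prec\Lambda e$ for a constant $\Lambda$.

If $\hat x\succeq\Lambda e$, then $\hat x\succ x^1$, and hence $\hat y\preceq y^1$. Therefore $\langle p_i,\hat y\rangle\le-\tau\langle v-\sigma d,p_i\rangle$. The claim follows with $\eta:=\tau\min_{j\ge1}\langle v-\sigma d,p_j\rangle$. □

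**Proposition 4.1** *Let $\mathcal K$ be nonsimplicial, and let $\phi$ be locally Lipschitz, ordered and satisfy* (L). *Then*

$$\liminf_{x\to0}\frac{\|\phi(x,x)\|}{\|x\|}=0.$$

*Proof* For $\varepsilon>0$, put $c_\varepsilon:=\phi(e,\varepsilon d)$ and $\Gamma:=\Gamma_{c_\varepsilon}$. Since $\phi(e,0)=0$, we have $\|c_\varepsilon\|=O(\varepsilon)$. Let $(w,w)$ and $(x',y')$ be the points of $\Gamma$ with $x-y=0$ and $x-y=-d$. By Lemma 3.2(b), they tend to $(0,0)$ and $(0,d)$ as $\varepsilon\downarrow0$. It suffices to prove that $\|w\|/\varepsilon\to\infty$.

Choose $r>0$ so that the closed balls of radius $r$ about $e$ and $d$ lie in $\operatorname{int}\mathcal K$ and $\operatorname{int}\mathcal K^*$, respectively. Then $\langle e,k\rangle\ge r\|k\|$ for $k\in\mathcal K^*$. Fix $m\ge1$, and put $t_j:=(1+2\Lambda)^{-j}$ for $j=0,\dots,m$. For all small $\varepsilon$,

$$w\prec t_me,\qquad x'\succeq-t_me,\qquad w+\varepsilon d\prec y'.$$

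By Lemma 3.2(a), there are points $(t_je,y_j)\in\Gamma$ with $y_0=\varepsilon d$. By (5),

$$\varepsilon d=y_0\preceq y_1\preceq\dots\preceq y_m\preceq w.$$

Let $j\ge1$ and $\|y-y_j\|\le r\varepsilon$. Then $0\prec y\prec w+\varepsilon d\prec y'$. So $X(y)$ is nonempty by Lemma 4.1, and each of its points is $\succeq x'\succeq t_je-2t_je$. Apply Lemma 4.2 at $(t_je,y_j)$ with $\delta=2t_j$. Since $t_{j-1}=t_j+\Lambda\delta$, we obtain $\|y_j-y_{j-1}\|\ge\eta r\varepsilon$. Hence

$$\langle e,w\rangle\ge\sum_{j=1}^m\langle e,y_j-y_{j-1}\rangle\ge m\eta r^2\varepsilon.$$

Since $m$ is arbitrary, the proof is complete. □

**Theorem 4.1** *For a proper cone $\mathcal K$, the following statements are equivalent.*

(a) *$\mathcal K$ is simplicial.*

(b) *Some complementarity function on $\mathcal K$ has* (N) *and* (L).

(c) *Some locally Lipschitz complementarity function on $\mathcal K$ has* (U), (L) *and* (E$_1$).

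*Proof* Proposition 2.1(b) shows that (a) implies (b) and (c). Conversely, a function as in (b) or (c) is ordered by Proposition 3.1, and it has (E$_1$). Taking $q=0$ gives $\|x\|\le C\|\phi(x,x)\|$ near zero. By Proposition 4.1, $\mathcal K$ is simplicial. □

The necessity proof used (L) only for $F\equiv q$ and $F(x)=x+q$. By Proposition 2.1(a), there is no obstruction without (L).

*Example 4.1* Consider the function of [15], namely (2) on $\mathcal K^n$, $n\ge3$, with the Jordan product and $x_+=\Pi(x)$. It is locally Lipschitz, and its level sets are bounded for the problems just mentioned [15, Propositions 5.1 and 5.2]. The spectral decomposition gives $\|\phi_\rho(x,x)\|\ge\rho(2-\sqrt2)\|x\|$. So $\phi_\rho$ is not ordered, and both (U) and (N) fail for every $\rho\in(0,1)$.

## 5 Rigidity on symmetric cones

Throughout this section, except in Lemma 5.3, $\mathcal K$ is an irreducible symmetric cone of rank at least two. We determine all sheets close to $\Gamma_0$. Note that sheets are preserved by translations, by $\Gamma\mapsto-\Gamma$, and by exchanging $x$ and $y$.

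**Lemma 5.1** *Let $k\in\operatorname{bd}\mathcal K$, and let $p$ be a primitive idempotent. There are arbitrarily small $h\in V_0(p)^\perp$ with $k+h\notin\mathcal K$.*

*Proof* Suppose not, and take a primitive idempotent $p'\perp k$. For small $h\in V_0(p)^\perp$, both $k+h$ and $k-h$ lie in $\mathcal K$, so both are orthogonal to $p'$. By (J1), $V_0(p)^\perp\subset V_0(p')$. In particular, $p\circ p'=0$. But the vector $h$ in (J3) lies in $V_0(p)^\perp$ and not in $V_0(p')$. □

Given a sheet, call $x\in D$ *flat* if $Y$ maps some open neighborhood $W\subset D$ of $x$ into a translate of $V_0(p)$, for some primitive idempotent $p$. By Lemma 2.1(b), $Y$ is then constant on $W$ along $V_0(p)^\perp$. Flat points of $R$ are defined in the same way with $X$.

**Lemma 5.2** *Let $\Gamma$ be a sheet.*

(a) *If $(x,y),(x',y)\in\Gamma$, then every $\xi\in D$ with $\xi\succ x$ and $\xi\not\succeq x'$ is flat.*

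(b) *If one point of $D$ is flat, then all are. The same holds for $R$.*

*Proof* (a) The conditions on $\xi$ hold on a neighborhood of $\xi$. By (5), $Y$ maps this neighborhood into $y-\operatorname{bd}\mathcal K$. Take $\eta\in Y(\xi+te)$ with a small $t>0$, and a primitive idempotent $p\perp y-\eta$. For $\xi'$ near $\xi$ and $\eta'\in Y(\xi')$, we have $0\preceq y-\eta'\preceq y-\eta$. Hence $y-\eta'\in V_0(p)$.

(b) Let $x$ be flat, with associated $W$ and $p$. Let $k\in\operatorname{bd}\mathcal K$ satisfy $x+k\in D$. By Lemma 5.1, we can choose $h\in V_0(p)^\perp$, and then $t>0$, such that

$$x-te\in W,\qquad x-te-h\in W,\qquad k+te+h\notin\mathcal K.$$

Then $Y(x-te)=Y(x-te-h)$, and part (a) shows that $x+k$ is flat. Applying this to $-\Gamma$ covers $k\in-\operatorname{bd}\mathcal K$.

The set $\operatorname{bd}\mathcal K$ contains a basis. In any parallelepiped in $D$ with edges along this basis, either every point is flat or none is. Since $D$ is connected, the claim follows. □

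**Proposition 5.1** *Let a sheet $\Gamma$ contain points $(x_0,y_0)$ and $(x_1,y_1)$ with*

$$x_0\prec x_1\in D,\qquad y_1\prec y_0\in R. \tag{6}$$

*If $D$ or $R$ has a flat point, then $\Gamma$ is a translate of $\Gamma_0$.*

*Proof* By symmetry and Lemma 5.2(b), we may assume that all points of $R$ are flat.

*Claim.* Let $\xi\in D$, $\eta\in Y(\xi)$ and $\eta\prec\tilde y\in\operatorname{dom}X$. Then $Y$ is single-valued and constant on $\xi+\operatorname{int}\mathcal K$.

To prove this, choose $t_j\downarrow0$ and $\eta_j\in Y(\xi+t_je)$ with $\eta_j\to b$. Then $b\in Y(\xi)$ and $b\preceq\eta\prec\tilde y$. Suppose that $(x_2,y_2)\in\Gamma$, $x_2\succ\xi$ and $y_2\ne b$. Then $y_2\preceq b$. The interval $]y_2,\tilde y[\;\subset R$ contains points inside $b+\operatorname{int}\mathcal K$ and points outside $b+\mathcal K$. So it contains a point $w\in b+\operatorname{bd}\mathcal K$.

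Since $w$ is flat, Lemma 5.1 gives $h$ and $t>0$ with

$$X(w+te)=X(w+te+h)\ne\emptyset,\qquad w+te+h\not\succeq b.$$

Let $x$ belong to this common value. From $w+te\succ b$ we get $x\preceq\xi\prec\xi+t_je$. Hence $w+te+h\succeq\eta_j$ for all $j$, and the limit gives a contradiction. So $Y$ takes no value other than $b$ on $\xi+\operatorname{int}\mathcal K$. This set lies in $D$ by Lemma 2.1(a), and the claim is proved.

By (6), $Y\equiv b$ on $x_1+\operatorname{int}\mathcal K$ for some $b$. In particular $D$ has a flat point, so all its points are flat. The claim with $x$ and $y$ exchanged gives $X\equiv a$ on $y_0+\operatorname{int}\mathcal K$ for some $a$.

Monotonicity against these two unbounded pieces yields $\operatorname{dom}X\subset b+\mathcal K$ and $\operatorname{dom}Y\subset a+\mathcal K$. The convex set $\operatorname{cl}\operatorname{dom}Y$ contains $a$ and $x_1+\mathcal K$, so $D=a+\operatorname{int}\mathcal K$. The claim now applies at every $\xi\in D$, because $\operatorname{dom}X\supset y_0+\operatorname{int}\mathcal K$. Each constant so obtained equals $b$, since two translates of $\operatorname{int}\mathcal K$ always meet. Thus $Y\equiv b$ on $D$, and $(a,b)\in\Gamma$.

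It follows that $\langle x-a,y-b\rangle\le0$ on $\Gamma$, and so $\Gamma\subset(a,b)+\Gamma_0$. Both sets are sheets, so they are equal. □

**Proposition 5.2** *Let $\Gamma$ be a sheet with $D\ne\emptyset$ and with no flat points in $D$ or $R$. Then $\Gamma$ is the graph of an affine mapping, or $\Gamma=\pm\Gamma(a,b,\mu)$ for some $a,b$ and $\mu>0$.*

*Proof* *Step 1: $Y$ is a bijection from $D$ to $R$.* Let $(x,y)\in\Gamma$ with $x\prec\xi\in D$, and let $x'\in X(y)$. By Lemma 3.2(a), $x+te\in D$ for small $t>0$. These points are not flat, so Lemma 5.2(a) gives $x'\preceq x$. Then $x'\prec\xi$ as well, and the same argument gives $x\preceq x'$. So $X(y)=\{x\}$, which forces $y\in R$. The case $x\succ\xi$ follows by passing to $-\Gamma$.

Exchanging the variables, we get $Y(x)=\{y\}$ and $x\in D$. In particular,

$$x\in\operatorname{dom}Y,\quad\xi\in D,\quad x-\xi\in\pm\operatorname{int}\mathcal K\quad\Longrightarrow\quad x\in D. \tag{7}$$

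Thus $Y:D\to R$ is a bijection with inverse $X$. Both mappings are continuous, being locally bounded with closed graph. Both reverse $\preceq$, by (5) and continuity. Since they are open mappings, they also reverse $\prec$.

*Step 2: a formula for $Y$.* Take any $x_0\prec x_1$ in $D$, with images $y_0\succ y_1$. Then $Y$ maps $]x_0,x_1[$ onto $]y_1,y_0[$. Identify these intervals with $\operatorname{int}\mathcal K$ by

$$x\mapsto(x-x_0)^{-1}-(x_1-x_0)^{-1},\qquad y\mapsto(y_0-y)^{-1}-(y_0-y_1)^{-1}.$$

Under these identifications, $Y$ becomes an order automorphism of $\operatorname{int}\mathcal K$. By (J4) and (J2), there are $G\in\operatorname{Aut}(\mathcal K)$ and $m\in\mathbb R^n$ with

$$Y(x)=y_0-G\big((x-x_0)^{-1}+m\big)^{-1}\qquad\text{on }]x_0,x_1[. \tag{8}$$

Such intervals cover $D$, so $Y$ is real analytic on $D$. Fix one interval, and translate so that $x_0=y_0=0$.

*Step 3: either $m=0$ or $\pm m\succ0$.* On $]0,x_1[$ we have

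$$(x^{-1}+m)^{-1}=Q_{x^{1/2}}\big(e+Q_{x^{1/2}}m\big)^{-1}.$$

Let $p$ be a primitive idempotent, and let $x\to tp$ with a small $t>0$. By (J1),

$$(1+t\langle m,p\rangle)\,Y(tp)=-t\,Gp.$$

By analyticity, this holds on the whole interval $I_p:=\{t\mid tp\in D\}$.

At a finite endpoint $t$ of $I_p$, we must have $1+t\langle m,p\rangle=0$. Otherwise $tp\in\operatorname{dom}Y$ by closedness of $\Gamma$, and (7), with $\xi$ a small multiple of $e$, would put $tp$ in $D$. We draw two conclusions.

- If $\langle m,p\rangle=0$, then $\mathbb Rp\subset D$.
- If $\langle m,p\rangle\ne0$, then $Y(tp)$ tends to infinity along $\pm Gp$ at an endpoint of $I_p$. Monotonicity then shows that $\langle\cdot,Gp\rangle$ is bounded above or below on $D$.

Suppose that $\langle m,p'\rangle=0$ for some primitive idempotent $p'$. The two conclusions give $\langle m,p\rangle\langle G^Tp',p\rangle=0$ for all primitive idempotents $p$. By (J3), one factor vanishes identically, and so $m=0$. Otherwise $\langle m,p\rangle$ has constant sign, which means $\pm m\succ0$.

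*Step 4: conclusion.* If $m=0$, the convex set $D$ contains all lines $\mathbb Rp$. So $D=\mathbb R^n$ and $Y=-G$.

Let $\pm m\succ0$. Put $a:=-m^{-1}$ and $W:=a\pm\operatorname{int}\mathcal K$, which contains $0$. By (8), Hua's identity and analyticity,

$$Y(x)=b+A(x-a)^{-1}\qquad\text{on }D\cap W,$$

with $A\in\operatorname{Aut}(\mathcal K)$. The right-hand side tends to infinity at the boundary of $W$, so $D\subset W$. It is continuous on $W$. So by (7), a segment in $W$ that starts in $D$ and has direction in $\pm\operatorname{int}\mathcal K$ cannot leave $D$. Two segments with such directions join any two points of $W$. Hence $D=W$.

Differentiating and using monotonicity, we find $\langle u,AQ_wu\rangle\ge0$ for all $u$ and all $w\succ0$. Letting $w\to p$ gives $\langle u,Ap\rangle\langle p,u\rangle\ge0$ for all $u$. So every primitive idempotent is an eigenvector of $A$. By (J3), $A=\mu I$, where $\mu>0$.

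Thus $\Gamma$ contains a central set or the negative of one. By (4), that set has a point for each value of $x-y$, so it equals $\Gamma$. □

The next lemma gives the converse direction.

**Lemma 5.3** *On any symmetric cone, every secant of a central set is a secant of $\Gamma_0$. Consequently, a complementarity function whose nonempty fibers are all central sets has* (U).

*Proof* It suffices to consider two points $(x,\mu x^{-1})$ and $(x',\mu x'^{-1})$ with $\mu>0$. The maps $(x,y)\mapsto(gx,g^{-T}y)$ with $g\in\operatorname{Aut}(\mathcal K)$ preserve $\Gamma_0$ and $\Gamma(0,0,\mu)$. So we may assume $x'=e$. Then $u=x-e$ and $v=\mu(x^{-1}-e)$ have a common Jordan frame, in which their coordinates have opposite signs. Hence

$$(u,v)=(\Pi(u),\Pi(v))-(\Pi(-u),\Pi(-v))$$

is a secant of $\Gamma_0$.

If $(u,Mu)$ is a secant of $\Gamma_0$, then $u$ is the difference of two solutions of one linear problem with matrix $M$. For $M\in\mathbf P(\mathcal K)$, this gives $u=0$. □

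**Theorem 5.1** *Let $\mathcal K$ be an irreducible symmetric cone of rank at least two.*

(a) *There is a $\delta>0$ such that every sheet passing within distance $\delta$ of each of the points $(0,e)$, $(e,0)$, $(3e,0)$ and $(0,3e)$ is a central set.*

(b) *If a complementarity function $\phi$ has* (U), *then $\phi^{-1}(c)$ is a central set for every $c$ in a neighborhood of zero.*

*Proof* (a) Let $(x_j,y_j)$, $j=0,\dots,3$, be points of the sheet near the four given points, in the order listed. For small $\delta$, we have $x_0\prec x_1\prec x_2$ and $y_1\prec y_0\prec y_3$. So (6) holds by Lemma 3.2(a).

By Propositions 5.1 and 5.2, it remains to exclude affine graphs and the sets $-\Gamma(a,b,\mu)$ with $\mu>0$. In both cases, $\operatorname{tr}Y$ is concave on a convex domain. Since $x_1\prec(x_0+x_2)/2$, we would have

$$\operatorname{tr}y_1\ge\operatorname{tr}Y\big((x_0+x_2)/2\big)\ge\tfrac12(\operatorname{tr}y_0+\operatorname{tr}y_2).$$

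This fails for small $\delta$, since the left side is $O(\delta)$ and the right side is $\frac12\operatorname{tr}e+O(\delta)$.

(b) Combine part (a) with Proposition 3.1 and Lemma 3.2(b). □

Part (a) also applies to barrier and penalty methods. Let $T$ be maximal monotone, and suppose that $0\in Mx+q+T(x)$ has at most one solution for all $M\in\mathbf P(\mathcal K)$ and all $q$. By Lemma 3.1, the graph of $-T$ is a sheet. If this graph passes within $\delta$ of the four points, then up to translations $T$ is the normal cone map of $\mathcal K$ or the gradient of $-\mu\log\det x$.

## 6 The best error bound exponent

On a nonsimplicial cone, Theorem 4.1 rules out (E$_1$) for locally Lipschitz functions with (U) and (L). We first construct such a function with (E$_{1/2}$) on every symmetric cone. We then show that this exponent is optimal on the cones of Sect. 5. The construction ties a smoothing parameter to the residual, an idea familiar from smoothing Newton methods [16].

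Let $\|\cdot\|_\infty$ be the spectral norm. For $\nu\ge0$, put

$$g(\nu;x,y):=\tfrac12\Big(x+y-\big((x-y)^2+4\nu^2e\big)^{1/2}\Big)+\nu e.$$

**Proposition 6.1** *On any symmetric cone, the equation $\nu=\|g(\nu;x,y)\|_\infty$ has a unique solution $\nu=\nu(x,y)\ge0$. With this $\nu$,*

$$\phi_*(x,y):=\nu\,g(\nu;x,y)$$

*is a locally Lipschitz complementarity function with* (U), (L) *and* (E$_{1/2}$).

*Proof* Let $z:=x-y$, $Z:=\|z\|_\infty$ and $h(\nu):=\nu-\|g(\nu)\|_\infty$. For $\nu>0$, the derivative $g'(\nu)=e-2\nu(z^2+4\nu^2e)^{-1/2}$ has its spectral values in $[0,\,1-2\nu(Z^2+4\nu^2)^{-1/2}]$. So for $0\le\nu<\nu'$,

$$\|g(\nu')-g(\nu)\|_\infty\le\nu'-\nu,\qquad h(\nu')-h(\nu)\ge\frac{\nu'^2-\nu^2}{(Z^2+4\nu'^2)^{1/2}}. \tag{9}$$

Also $h(0)\le0$ and $\|g(\nu)\|_\infty\le(\|x+y\|_\infty+Z)/2$. Hence $h$ has exactly one root, and this root is locally bounded in $(x,y)$.

The mapping $c\mapsto\|c\|_\infty c$ is a bijection of $\mathbb R^n$. By (4),

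$$\phi_*(x,y)=\|c\|_\infty c\iff(x,y)\in\Gamma(a,a,\nu^2),\qquad\text{where }\nu=\|c\|_\infty,\ \ a=c-\nu e. \tag{10}$$

So the zero set of $\phi_*$ is $\Gamma_0$, and all its fibers are central sets.

By (4) and Lemma 5.3, the mapping $z\mapsto(z^2+4\nu^2e)^{1/2}$ is nonexpansive. So $g$ is Lipschitz in $(x,y)$, uniformly in $\nu$. Take two points of a bounded set at distance $\Delta$, with roots $\nu\le\nu'$ and corresponding values $c,c'$ of $g$. By (9), there is a constant $C$ with

$$\nu'^2-\nu^2\le C\Delta,\qquad\|c'-c\|_\infty\le C\Delta+\nu'-\nu.$$

Therefore

$$\|\nu'c'-\nu c\|_\infty\le\nu'\|c'-c\|_\infty+(\nu'-\nu)\nu\le C\nu'\Delta+\nu'^2-\nu^2=O(\Delta).$$

Thus $\phi_*$ is locally Lipschitz, and it has (U) by Lemma 5.3.

In (10) we have $\nu^2=\|\phi_*(x,y)\|_\infty$ and $-2\nu e\preceq a\preceq0$. Hence $x,y\succeq-2\nu e$, and

$$\langle x,y\rangle=\nu^2\operatorname{tr}e+\langle a,(x-a)+(y-a)\rangle+\|a\|^2\le5\nu^2\operatorname{tr}e.$$

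Lemma 2.2 gives (L).

Finally, $g(0;x,y)=x-\Pi(x-y)$, and (9) gives $\|g(0)\|_\infty\le2\nu$. For $y=x+q$, this reads $\|x-x^*\|_\infty\le2\|\phi_*(x,x+q)\|_\infty^{1/2}$. □

For nonnegative scalars we have $\phi_*(x,y)=xy$, which is the penalty term of (2).

**Theorem 6.1** *Let $\mathcal K$ be an irreducible symmetric cone of rank at least two, and let $\theta>0$. A locally Lipschitz complementarity function with* (U), (L) *and* (E$_\theta$) *exists if and only if $\theta\le1/2$.*

*Proof* Sufficiency follows from Proposition 6.1. Conversely, let $\phi$ be such a function, and put $c_\varepsilon:=\phi(e,\varepsilon e)=O(\varepsilon)$. For small $\varepsilon>0$, Theorem 5.1 gives $\Gamma_{c_\varepsilon}=\Gamma(a,b,\mu)$. Lemma 4.1 gives $\operatorname{int}\mathcal K\subset b+\mathcal K$, so $b\preceq0$.

Let $(w,w)$ and $(s,s+e)$ be the points of this fiber with $x-y=0$ and $x-y=-e$. Both $w$ and $s$ tend to zero by Lemma 3.2(b). So (E$_\theta$), for $q=0$ and $q=e$, yields

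$$\delta:=\max\{\|w\|,\|s\|\}=O(\varepsilon^\theta). \tag{11}$$

Assume $\delta\le1/8$. Since $e-a\succeq e-w\succ0$ and $\varepsilon e-b\succ0$, we have $\mu>0$ and $\varepsilon e-b=\mu(e-a)^{-1}$. So $a$ and $b$ have a common Jordan frame. By (4), $w$ and $s$ are diagonal in this frame too.

Denote first coordinates in this frame by the subscript $1$. Put $\alpha:=w_1-a_1>0$ and $\beta:=w_1-b_1>0$. The three points of the fiber give

$$(1-a_1)(\varepsilon-b_1)=\alpha\beta=(s_1-a_1)(1+s_1-b_1).$$

These equations can be rewritten as

$$(1-w_1)(\beta+\varepsilon-w_1)=\alpha(w_1-\varepsilon),\qquad(1+s_1-w_1)(\alpha+s_1-w_1)=\beta(w_1-s_1).$$

Here $\beta+\varepsilon-w_1=\varepsilon-b_1\ge\varepsilon$. So the first equation gives $0<w_1-\varepsilon\le\delta$, and then

$$\varepsilon\le2\alpha\delta,\qquad\beta\le\delta+2\alpha\delta.$$

The second equation gives $\alpha\le2\delta+4\beta\delta$. Since $\delta\le1/8$, these bounds imply $\alpha\le3\delta$, and hence $\varepsilon\le6\delta^2$. Comparing with (11) as $\varepsilon\downarrow0$, we obtain $\theta\le1/2$. □

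## 7 Conclusions

Nonsingularity in the sense of (N) and bounded level sets in the sense of (L) can be combined only on simplicial cones. So no modification of the function in [15] restores both on an SOC of dimension at least three. On irreducible symmetric cones of rank at least two, uniqueness in the sense of (U) forces the fibers near zero to be central sets. For locally Lipschitz functions on these cones, adding (L) to (U) lowers the best error bound exponent from $1$ to exactly $1/2$.

Theorem 4.1 covers every proper cone, but we have proved the classification and the sharpness of $1/2$ only for irreducible symmetric cones of rank at least two. The corresponding questions for other cones are not settled here.
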